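# LIMIT LAWS OF THE k-NEAREST NEIGHBORS LOCAL LINEAR ESTIMATE OF A FLAT CONDITIONAL MODE: SPLITTING AND BOUNDARY BIAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the k-nearest neighbors local linear estimator of the conditional mode in the single functional index model. The index is known and has a positive Lipschitz density near the point of interest. The mode moves smoothly with the index and stays flat of even order $j\ge4$. Take the two bandwidths proportional and in an explicit range. At an interior point, with the distance as locating function, the limit law is normal below an explicit threshold on the bandwidth ratio, the cube root of a normal law at the threshold, and a fair two-point law above it. At a boundary point where the mode has nonzero slope, local linear fitting reverses the first-order bias instead of removing it. At the boundary, its best worst-case rate over deterministic vanishing bandwidths is $n^{-6/(6j+13)}$, while the minimax rate is $n^{-1/(j+2)}$. Local polynomial weights of degree $p$ attain the minimax rate there if and only if $p\ge j-1$.

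**Keywords:** Local linear estimation, Conditional mode, Flat mode, Boundary effect, Minimax rate, k-Nearest Neighbors (k-NN), Single functional index model.

## 1. Introduction

When the covariate is a curve, the conditional mode is a standard alternative to the regression function as a predictor (see Ferraty and Vieu [14]). The single functional index model of Ferraty et al. [13] reduces the curve to one projection, so that smoothing takes place in dimension one.

Local linear weights are preferred to local constant weights mainly for their behavior at the boundary. In regression they remove the first-order bias and remain minimax there (Fan and Gijbels [12], Cheng et al. [8]). Their functional version, based on a locating function, is due to Barrientos-Marin et al. [2]. It was applied to the conditional mode by Demongeot et al. [10] and Bouanani et al. [4]. For k-NN bandwidths, see Burba et al. [6] and Chikr-Elmezouar et al. [9].

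Bouanani and Mohammedi [5] combine these tools. They motivate their estimator by its boundary bias, take a nonnegative locating function, and allow the mode to be flat of any order $j$. Their limit theorem, however, is normalized by the second derivative of the density at the mode, which vanishes when $j>2$. This suggests a question: *what do the negative local linear weights do to a flat mode that moves with the covariate?*

To our knowledge, flatness enters the conditional theory only through upper bounds, obtained as the $j$-th root of a bound for the density [10, 14]. With second-order density bias this gives at best $n^{-1/(3j)}$. Limit theorems for conditional modes, such as [4, 7], assume nonzero curvature.

The closest work has no covariate. Mokkadem and Pelletier [16] showed that a power of the error is asymptotically normal at a degenerate mode, under moment conditions on the kernel (see also [18]). Ziegler [19] obtained normality at a kink, and Arias-Castro et al. [1] found minimax rates under power-type decay. Hyndman et al. [15] observed that smoothing across a sloping regression curve distorts a conditional density.

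We show that this distortion determines the limit law. The estimator sees the flat peak convolved with a signed measure, and a fit of degree $p$ controls only $p$ of its moments. One moment is enough for a parabolic peak. For a flat peak, the remaining even moments can split the peak in two, and the remaining odd moments displace it.

Section 2 defines the estimator and Section 3 lists the hypotheses. Section 4 gives the results and Section 5 an explicit example. The lemmas are proved in Section 6.

## 2. Model and estimator

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $X$ in a separable Hilbert space and $Y$ real. Fix a curve $x$ and a known index $\theta$. Put $Z=\langle X-x,\theta\rangle$, and define $Z_i$ likewise. The conditional density of $Y$ given $X$ is $g(y\mid Z)$. We estimate the maximizer $\mu$ of $g(\cdot\mid0)$ on a compact interval, normalized to $S=[-1,1]$.

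Let $H$ be the $(k+1)$-th smallest of the $|Z_i|$, and $U_i=Z_i/H$. All sums over observations run over the $k$ neighbors, for which $|U_i|<1$. Given a locating function $\beta$ and a degree $p\ge0$, set $B(u)=(1,\beta(u),\dots,\beta(u)^p)^\top$ and
$$
w_i=(1,0,\dots,0)\Big(\sum_l K(|U_l|)B(U_l)B(U_l)^\top\Big)^{-1}B(U_i)K(|U_i|).
$$
The density estimator is
$$
\widehat g(y)=\frac1h\sum_i w_i\,\kappa\Big(\frac{y-Y_i}{h}\Big),
$$
and $\widehat\mu$ is its smallest maximizer on $S$. If the weights are undefined, put $\widehat\mu=0$. The case $p=1$ is the estimator of [5], and $p=0$ is the local constant estimator.

## 3. Hypotheses and notations

**(H1) On the index.** Either $x$ is an *interior point* and $J=[-1,1]$, or $x$ is a *boundary point*, meaning $Z\ge0$ almost surely, and $J=[0,1]$. For some $z_0\in(0,1]$, $Z$ has a Lipschitz density $f$ on $I=z_0J$, with $f(0)>0$.

**(H2) On the flatness.** For an even integer $j\ge2$ and a constant $L$,
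$$
\partial_y g(y\mid z)=-(y-m(z))^{j-1}q(y,z),\qquad |y|\le2,\ z\in I.
$$
Here $|m(0)|\le1/2$, $|m'|\le L$, $1/L\le q\le L$, and $m'$ and $q$ are $L$-Lipschitz. Moreover $g(\cdot\mid z)\le L$ for $z\in I$, and $z\mapsto g(m(0)\mid z)$ is continuous at $0$. The class of all such $g$ is denoted by $\mathcal G_j(L)$.

**(H3) On the locating function.** Either $\beta(u)=|u|$ (*distance*) or $\beta(u)=u$ (*signed*).

**(H4) On the kernels.** $K$ is continuous on $[0,1]$ and positive on $[0,1)$. The kernel $\kappa$ is an even, log-concave probability density of class $C^3$ on $\mathbb R$, vanishing outside $[-1,1]$.

**(H5) On the smoothing parameters.** $k$ and $h$ are deterministic, $k\to\infty$, $k/n\to0$ and $h\to0$.

**(H6) Proportional bandwidths.** $k/(nh)=\rho$ is a positive constant, and $nh^{2j+2}\to\infty$.

**(H7) Undersmoothing.** $nh^{2j+4}\to0$.

Hypothesis (H2) asks for flatness at all indices near $x$, whereas [5] asks for it only at $x$. It covers location-scale models with a flat error mode and regular location and scale functions. The definition in [5] corresponds to the distance in (H3). The centering condition that [5] also imposes on $\beta$ cannot hold for a nonnegative $\beta$. We do not use that condition, and we treat both choices.

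Write $\mu=m(0)$, $a=m'(0)$, $q_0=q(\mu,0)$, $g_0=g(\mu\mid0)>0$ and $\kappa_l=\int u^l\kappa(u)\,du$. Let
$$
K^*(u)=(1,0,\dots,0)\Big(\int_J K(|t|)B(t)B(t)^\top dt\Big)^{-1}B(u)K(|u|),
$$
$$
\nu_d=\int_Ju^dK^*(u)\,du,\qquad v=|J|\int_JK^{*2},\qquad \sigma^2=\frac{v\,g_0}{q_0^2}\int\kappa'^2,\qquad H_n=\frac{k}{n|J|f(0)}.
$$
Under (H6), the main parameter is
$$
\lambda=\frac{aH_n}{h}=\frac{a\rho}{|J|f(0)}.
$$
It measures how far the mode moves over the radius of the neighborhood, in units of $h$. Define
$$
A_l(\lambda)=\sum_{d=0}^l\binom ld\kappa_{l-d}\lambda^d\nu_d,\qquad
F_\lambda(t)=\sum_{l=0}^{j-1}\binom{j-1}{l}(-1)^lA_l(\lambda)\,t^{j-1-l},\tag{3.1}
$$
and $D_\lambda(t)=\int_0^tF_\lambda$.

At an interior point, call the weights *splitting* if $p\le j-3$ and one of the following holds:

- $\beta$ is the distance and $p$ is odd;
- $\beta$ is signed and $p\equiv2$ or $3\pmod 4$.

In particular, local linear weights built on the distance are splitting for every $j\ge4$. For splitting weights, $\lambda_*$ is the unique positive root of $A_{j-2}$ (see Lemma 4.4). Otherwise $\lambda_*=\infty$.

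Finally, $N$ is a standard normal variable, and $c,C$ are positive constants.

## 4. Main Results

**Theorem 4.1.** *Assume (H1)–(H7) at an interior point.*

*(i) If $|\lambda|<\lambda_*$, then*
$$
\sqrt{kh^{2j-1}}\,(\widehat\mu-\mu)\xrightarrow{\mathcal D}\frac{\sigma N}{(j-1)A_{j-2}(\lambda)}.
$$

*(ii) If $|\lambda|=\lambda_*$, then*
$$
(kh^{2j-5})^{1/6}(\widehat\mu-\mu)\xrightarrow{\mathcal D}\bigg(\frac{\sigma N}{\binom{j-1}{3}A_{j-4}(\lambda)}\bigg)^{1/3}.
$$

*(iii) If $|\lambda|>\lambda_*$, then $F_\lambda$ has a unique positive root $t_*$, and $(\widehat\mu-\mu)/h$ converges in law to the uniform distribution on $\{-t_*,t_*\}$. The convergence $|\widehat\mu-\mu|/h\to t_*$ in probability holds without (H7).*

*Proof.* We study a rescaled criterion, as in Eddy [11]. Let $\bar g=\mathbb E(\widehat g\mid X_1,\dots,X_n)$ and
$$
\varepsilon_n=(kh^{2j+1})^{-1/2},\qquad \xi_n(t)=\sqrt{kh}\,(\widehat g-\bar g)(\mu+ht),
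$$
$$
Q_n(t)=\frac{\widehat g(\mu+ht)-\bar g(\mu)}{q_0h^j},\qquad \widehat t=\frac{\widehat\mu-\mu}{h}.
$$
Put $\widehat\nu_d=\sum_iw_iU_i^d$. Define $\widehat A_l,\widehat F,\widehat D$ as in (3.1), with $aH/h$ and $\widehat\nu_d$ in place of $\lambda$ and $\nu_d$. We use four lemmas, proved in Section 6. The first three assume (H1)–(H5).

**Lemma 4.1.** *Both $H/H_n-1$ and $\widehat\nu_d-\nu_d$ are $O_P(k^{-1/2}+k/n)$, and $k\sum w_i^2\to v$ in probability. For some $C$, the event*
$$
\mathcal E_n=\{H_n/2\le H\le2H_n,\ \max_i k|w_i|\le C\}
$$
*has probability tending to one. Also $\sum w_i=1$, and at a boundary point $\widehat\nu_d=0$ for $1\le d\le p$.*

**Lemma 4.2.** *For $d=0,1,2$, $\sup_t|\xi_n^{(d)}(t)|/(1+|t|)=O_P(1)$, uniformly over $\mathcal G_j(L)$. Suppose $kh\to\infty$, and let $\varphi\not\equiv0$ be continuous with compact support. Then, given the curves, the distribution function of*
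$$
\sqrt{k/h}\,\sum_iw_i\Big[\varphi\Big(\frac{\mu-Y_i}h\Big)-\mathbb E\Big(\varphi\Big(\frac{\mu-Y_i}h\Big)\Bigm| X_i\Big)\Big]
$$
*converges uniformly, in probability, to that of $\mathcal N(0,vg_0\int\varphi^2)$.*

**Lemma 4.3.** *Suppose $k=O(nh)$ and $\varepsilon_n\to0$. There is $t_0$ such that $|\widehat t|\le t_0$ and $Q_n'(\widehat t)=0$ with probability tending to one. Uniformly on compact sets,*
$$
Q_n^{(d)}=-\widehat D^{(d)}+q_0^{-1}\varepsilon_n\xi_n^{(d)}+O_P(h),\qquad d=0,1,2.\tag{4.1}
$$
*Under (H6), $\widehat D$ may be replaced by $D_\lambda$. All of this is uniform over $\mathcal G_j(L)$.*

**Lemma 4.4.** *Assume (H3) and (H4).*

*(a) At a boundary point, $\nu_d=0$ for $1\le d\le p$, and $(-1)^p\nu_d>0$ for $d>p$.*

*(b) At an interior point, $F_\lambda$ is odd and $\lambda_*$ is well defined. Moreover:*

- *if $|\lambda|<\lambda_*$, then $A_0,A_2,\dots,A_{j-2}>0$;*
- *if $|\lambda|=\lambda_*$, then $A_0,A_2,\dots,A_{j-4}>0=A_{j-2}$;*
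- *if $|\lambda|>\lambda_*$, then $F_\lambda$ has one positive root $t_*$, it is simple, and the minimizers of $D_\lambda$ are exactly $\pm t_*$.*

*(c) At a boundary point, if $p\le j-2$ and $\lambda\ne0$, every global minimizer of $D_\lambda$ is nonzero and has the sign of $(-1)^p\lambda$.*

By (H6), $\varepsilon_n\to0$, so $Q_n\to-D_\lambda$ in probability, uniformly on compact sets. Since $\widehat t$ is tight,
$$
\operatorname{dist}\big(\widehat t,\operatorname{argmin}D_\lambda\big)\xrightarrow{\mathcal P}0.\tag{4.2}
$$
This step uses neither (H7) nor the interior position of $x$. Hypothesis (H7) says that $h=o(\varepsilon_n)$.

In cases (i) and (ii), $F_\lambda$ is odd and strictly increasing, so $\widehat t\to0$ in probability. Lemma 4.2 gives $\xi_n'(\widehat t)=\xi_n'(0)+o_P(1)$. The equation $Q_n'(\widehat t)=0$, together with (4.1) and Lemma 4.2 for $\varphi=\kappa'$, yields
$$
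F_\lambda(\widehat t)/\varepsilon_n=q_0^{-1}\xi_n'(0)+o_P(1)\xrightarrow{\mathcal D}\sigma N.\tag{4.3}
$$
As $t\to0$, we have $F_\lambda(t)\sim(j-1)A_{j-2}\,t$ in case (i) and $F_\lambda(t)\sim\binom{j-1}3A_{j-4}\,t^3$ in case (ii). Both limits follow.

In case (iii), (4.2) gives $|\widehat t|\to t_*$. Take $t_0>t_*$, and let $\widehat t_+$ and $\widehat t_-$ maximize $Q_n$ on $[0,t_0]$ and $[-t_0,0]$. Then $\widehat t_\pm\to\pm t_*$ in probability, and
$$
Q_n(\widehat t_\pm)=-D_\lambda(t_*)+q_0^{-1}\varepsilon_n\xi_n(\pm t_*)+o_P(\varepsilon_n).
$$
The lower bound comes from evaluating (4.1) at $\pm t_*$. The upper bound comes from $D_\lambda(\widehat t_\pm)\ge D_\lambda(t_*)$ and $\xi_n(\widehat t_\pm)=\xi_n(\pm t_*)+o_P(1)$.

Apply Lemma 4.2 with $\varphi=\kappa(\cdot+t_*)-\kappa(\cdot-t_*)\not\equiv0$. It shows that $(Q_n(\widehat t_+)-Q_n(\widehat t_-))/\varepsilon_n$ has a centered nondegenerate normal limit. Each side therefore contains the maximizer with limiting probability $1/2$. ∎

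The usual plug-in confidence interval is based on
$$
R_n=\frac{(\widehat\mu-\mu)\,|\widehat g''(\widehat\mu)|}{\big(h^{-3}\,\widehat g(\widehat\mu)\sum w_i^2\int\kappa'^2\big)^{1/2}}.
$$

**Corollary 4.1.** *In the three cases of Theorem 4.1, respectively, $R_n\xrightarrow{\mathcal D}N$, $R_n\xrightarrow{\mathcal D}3N$, and $|R_n|\xrightarrow{\mathcal P}\infty$. The nominal 95% interval thus has limiting coverage 95%, about 48.6%, and 0.*

*Proof.* By (H2), $g$ is continuous at $(\mu,0)$, so Lemmas 4.1 and 4.2 give $\widehat g(\widehat\mu)\to g_0$ in probability. Since $\widehat g''(\widehat\mu)=q_0h^{j-2}Q_n''(\widehat t)$, (4.1) gives
$$
R_n=(1+o_P(1))\,\frac{\widehat t\,|F_\lambda'(\widehat t)+O_P(\varepsilon_n)|}{\sigma\varepsilon_n}.
$$
As $t\to0$, the ratio $tF_\lambda'(t)/F_\lambda(t)$ tends to $1$ in case (i) and to $3$ in case (ii), and (4.3) applies. In case (iii), $F_\lambda'(\pm t_*)>0$ and $\varepsilon_n\to0$. ∎

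**Theorem 4.2.** *Assume (H1)–(H6) at a boundary point.*

*(i) If $p\le j-2$ and $a\ne0$, there are $0<c<C$ such that*
$$
\mathbb P\big(ch\le(-1)^p\operatorname{sign}(a)\,(\widehat\mu-\mu)\le Ch\big)\to1.
$$

*(ii) If $p\ge j-1$ and (H7) holds, then for every $a$,*
$$
\sqrt{kh^{2j-1}}\,(\widehat\mu-\mu)\xrightarrow{\mathcal D}\frac{\sigma N}{(j-1)\kappa_{j-2}}.
$$

*Proof.* The polynomial $D_\lambda$ has finitely many minimizers, so (i) follows from (4.2) and Lemma 4.4(c). In (ii), Lemma 4.4(a) gives $F_\lambda=F_0$. This polynomial is odd and strictly increasing, with $F_0'(0)=(j-1)\kappa_{j-2}$. The proof of (4.3) applies unchanged. ∎

So for $j\ge4$ the local linear and local constant estimators both have first-order boundary bias, with opposite signs. One may reduce this bias by taking $H_n\ll h$, at a cost in variance. The next theorem gives the exact cost.

Say that an estimator $T_n$ *attains* the rate $r_n^*$ if
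$$
\lim_{C\to\infty}\limsup_n\sup_{g\in\mathcal G_j(L)}\mathbb P(|T_n-\mu|>Cr_n^*)=0.
$$
Say that it *cannot beat* $r_n^*$ if, for every positive sequence $r_n=o(r_n^*)$,
$$
\liminf_n\sup_{g\in\mathcal G_j(L)}\mathbb P(|T_n-\mu|>r_n)\ge1/2.
$$

**Theorem 4.3.** *Assume (H1), (H3), (H4) and $L\ge L_0$, where $L_0$ depends only on $j$.*

*(a) No estimator can beat $n^{-1/(j+2)}$, at an interior or a boundary point.*

*(b) With $k=\lceil\rho n^{1-1/(2j+4)}\rceil$ and $h=k/(\rho n)$, $\widehat\mu$ attains $n^{-1/(j+2)}$ at an interior point if $L\rho/(2f(0))<\lambda_*$, and at a boundary point if $p\ge j-1$.*

*(c) At a boundary point, let $p\le j-2$, and let $s$ be the least odd integer larger than $p$. Then $\widehat\mu$ cannot beat*
$$
r_n^*=n^{-2/(2j+4+1/s)}
$$
*for any sequences $(k,h)$ satisfying (H5). It attains this rate with $h=(r_n^*)^{1/2}$ and $k=\lceil nh^{1+1/s}\rceil$.*

For $p=1$ and $j\ge4$, the rate in (c) is $n^{-6/(6j+13)}$. With the tuning in (b), the error in the situations of Theorems 4.1(iii) and 4.2(i) has exact order $n^{-1/(2j+4)}$. This is the square root of the minimax rate.

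*Proof of the upper bounds.* For both tunings, $k=O(nh)$ and $\varepsilon_n\asymp h$. Lemmas 4.2 and 4.3 give $\widehat F(\widehat t)=O_P(h)$, uniformly over the class.

In (b) we may replace $\widehat F$ by $F_\lambda$. Lemma 4.4 gives $F_\lambda(t)/t\ge(j-1)A_{j-2}(\lambda)\ge c$, uniformly over the class.

In (c), $H/h=O_P(h^{1/s})$. Only odd $d$ contribute to $\widehat A_{j-1}$, and $\widehat\nu_d=0$ for $1\le d\le p$. Hence
$$
\widehat F(0)=-\widehat A_{j-1}=O_P((H/h)^s)=O_P(h).
$$
Also $\widehat F'\to F_0'\ge(j-1)\kappa_{j-2}$, uniformly on compact sets.

In both cases $\widehat t=O_P(h)$, that is, $\widehat\mu-\mu=O_P(h^2)$.

*Proof of the lower bounds.* Given a function $G(y,z)$ with values in $[1/16,3/16]$ for $|y|\le2$ and $z\in I$, we form a conditional density as follows. It equals $G$ on $[-2,2]$, and its remaining mass is spread uniformly on $[3,23]$. For $z\notin I$ we use one fixed density in all models. At each $z\in I$, the squared Hellinger distance between two such densities is at most $C\int_{-2}^2(G-\widetilde G)^2dy$.

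Fix $\eta>0$ small, depending only on $j$, and let $G_0=1/8-\eta y^j/j$. For $L_0$ large, $G_0$ and the explicit polynomial models used below belong to $\mathcal G_j(L)$. Let $\psi$ be smooth, with $0\le\psi\le1$, $\psi=1$ on $[-1/2,1/2]$ and $\psi=0$ outside $[-1,1]$.

**Lemma 4.5.** *Let $b>0$ be small, and let $m(z)=b^2\psi(z/b)$ or $m(z)\equiv b^2$. Then*
$$
G_1(y,z)=\frac18-\frac\eta j\big(y-m(z)\psi(y/b)\big)^j
$$
*defines an element of $\mathcal G_j(L)$ with $\mu=b^2$. Moreover $\int_{-2}^2(G_1-G_0)^2dy\le Cb^{2j+3}\,\mathbf 1_{\{m(z)\neq0\}}$.*

We use Le Cam's two-point bound [17, Chapter 2]. If the Hellinger distance between $P_0$ and $P_1$ tends to zero, then $P_0(E_0)+P_1(E_1)\le1+o(1)$ for disjoint events $E_0,E_1$. Squared Hellinger distances are subadditive over independent observations. Write $r=r_n$.

For (a), take $b^2=3r$ and $m(z)=b^2\psi(z/b)$. The two modes are $3r$ apart, and the squared distance between the two samples is at most $Cnb^{2j+4}=C'nr^{j+2}\to0$.

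For (c), we have $nr^{j+2+1/(2s)}\to0$. Passing to subsequences, we may assume that $kr^{j+3/2}$, $h/r$ and $h^2/r$ converge in $[0,\infty]$.

*Case 1: $kr^{j+3/2}\to0$.* Take $m\equiv b^2=3r$. Given the curves, $\widehat\mu$ uses only $k$ responses, whose two laws have squared distance at most $Ckb^{2j+3}\to0$. The two-point bound applies.

In the remaining cases $k\ge cr^{-j-3/2}$. Therefore
$$
kr\to\infty,\qquad H_n/r^{(s+1)/(2s)}\to\infty,\qquad H_n/r\to\infty.\tag{4.4}
$$

*Case 2: $h=O(r)$.* Compare $G_0$ with $1/8-\eta(y-3r)^j/j$. Let $\widetilde\mu$ be the smallest maximizer of $\widehat g$ on $W=[-r,4r]$. It equals $\widehat\mu$ whenever $\widehat\mu\in W$. It depends only on the curves and on the responses that fall in $W+[-h,h]$.

This interval has length $O(r)$, and on it the two densities differ by $O(r^j)$. Replace every response outside it by one fixed symbol. The two samples then have squared distance at most $Cnr^{2j+1}\to0$. Hence
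$$
P_0(|\widehat\mu|\le r)+P_1(|\widehat\mu-3r|\le r)\le P_0(|\widetilde\mu|\le r)+P_1(|\widetilde\mu-3r|\le r)\le1+o(1).
$$

*Case 3: $h/r\to\infty$.* We first find a fixed model with $\mu=0$ for which
$$
\sup_{|y|\le r}|\bar g'(y)-\bar g'(0)|=o_P(|\bar g'(0)|).\tag{4.5}
$$

If $h^2/r\to\infty$, take $G(0,z)=1/8$ and $\partial_yG=-\eta y^{j-1}(1+y/4)$. Then $\bar g'(0)=-\eta\kappa_jh^j/4$, and $|\bar g''|\le Ch^{j-2}$ on $[-r,r]$. This gives (4.5).

If $h^2=O(r)$, take $G=1/8-\eta(y-z)^j/j$. Then
$$
\bar g'(0)=\eta\sum_{\substack{s\le d\le j-1\\ d\text{ odd}}}\binom{j-1}{d}\kappa_{j-1-d}\,h^{j-1-d}H^d\,\widehat\nu_d.
$$
By Lemmas 4.1 and 4.4(a), with probability tending to one, these $\widehat\nu_d$ have a common sign and are bounded away from zero. Also $|\bar g''|\le C\max(h,H_n)^{j-2}$ on $[-r,r]$. Keep the term $d=s$ if $h\ge H_n$, and the term $d=j-1$ otherwise. This gives
$$
\frac{|\bar g'(0)|}{r\max(h,H_n)^{j-2}}\ge c\min\Big(\frac{H_n^s}{rh^{s-1}},\frac{H_n}{r}\Big).
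$$
The right side tends to infinity by (4.4) and $h^2=O(r)$, so (4.5) holds again.

Now put $V_n=\sqrt{kh^3}\,\bar g'(0)$, which is a function of the curves. If $|\widehat\mu|\le r$, then $\widehat g'(\widehat\mu)=0$. By (4.5), $r/h\to0$ and Lemma 4.2, this forces
$$
|V_n+\xi_n'(0)|\le o_P(1)\,(1+|V_n|).
$$
Since $\xi_n'(0)=O_P(1)$, it also forces $|V_n+\xi_n'(0)|\le o_P(1)$. But $kh\to\infty$, so given the curves $\xi_n'(0)$ is asymptotically normal and nondegenerate. Thus $\mathbb P(|\widehat\mu|\le r)\to0$. ∎

## 5. Example

The computations here are exact; no simulation is involved. Let $Y=m(Z)+e$, where $m$ is as in (H2) and $e$ is independent of $X$, with law $\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$. The logarithmic derivative of the density of $e$ is $\tanh y-y$, so (H2) holds with $j=4$. Take $p=1$, $K\equiv1$ and $\kappa(u)\propto(1-u^2)_+^4$, so that $\kappa_2=1/11$.

### 5.1. At an interior point

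With the distance as locating function, $K^*(u)=2-3|u|$ and $\nu_2=-1/6$. Hence
$$
F_\lambda(t)=t^3+\Big(\frac3{11}-\frac{\lambda^2}2\Big)t,\qquad \lambda_*=\sqrt{6/11}\approx0.74.
$$
At $\lambda=1$, under (H6) and (H7), the estimator is asymptotically a fair coin toss between $\mu\pm\sqrt{5/22}\,h$. With the signed locating function it is asymptotically normal for every $\lambda$.

### 5.2. At a boundary point

Here $K^*(u)=4-6u$, $\nu_2=-1/6$ and $\nu_3=-1/5$. Hence
$$
F_\lambda(t)=t^3+\Big(\frac3{11}-\frac{\lambda^2}2\Big)t+\frac{\lambda^3}5.
$$
For $\lambda>0$ this polynomial has a single negative root. By (4.2) and Lemma 4.4(c), that root is the limit of $(\widehat\mu-\mu)/h$. For the local constant estimator the limit is $\lambda/2$, by symmetry.

Since $F_\lambda(-\lambda/2)=\lambda(13\lambda^2/40-3/22)$, the local linear bias is the *larger* of the two in absolute value as soon as $\lambda>\sqrt{60/143}\approx0.65$. At $\lambda=1$ the two limits are about $-0.71$ and $0.50$.

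## 6. Appendix

*Proof of Lemma 4.1.* We have $\mathbb P(|Z|\le t)=|J|f(0)t+O(t^2)$. The $(k+1)$-th uniform order statistic is $(k/n)(1+O_P(k^{-1/2}))$. This gives the estimate for $H$.

Given $H\le z_0$ and the labels of the neighbors, the $U_i$ are independent. Their common density on $J$ is proportional to $f(Hu)$, hence equal to $|J|^{-1}+O(H)$. By Chebyshev's inequality, for every bounded measurable $\chi$,
$$
k^{-1}\sum_i\chi(U_i)=|J|^{-1}\int_J\chi+O_P(k^{-1/2}+k/n).
$$
The matrix $\int_JKBB^\top$ is positive definite. Therefore
$$
\max_i\big|kw_i-|J|K^*(U_i)\big|=O_P(k^{-1/2}+k/n),
$$
and the asymptotic claims follow. The exact identities hold because least squares reproduces the functions $1,\beta,\dots,\beta^p$. ∎

*Proof of Lemma 4.2.* Work given the curves, on $\mathcal E_n$. For $d\le3$ and every $t$,
$$
\mathbb E\,\xi_n^{(d)}(t)^2\le Lk\sum_iw_i^2\int(\kappa^{(d)})^2\le C.
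$$
Use the inequality $\sup_{[l,l+1]}\phi^2\le2\int_l^{l+1}(\phi^2+\phi'^2)$, and sum over $l\in\mathbb Z$ with weights $(1+l^2)^{-1}$. This proves the first claim.

In the second claim, the summands are independent, centered and $O((kh)^{-1/2})$. Since $g$ is continuous at $(\mu,0)$, their total variance is $k\sum w_i^2\,(g_0\int\varphi^2+o(1))$. The Berry–Esseen inequality and Lemma 4.1 finish the proof. ∎

*Proof of Lemma 4.3.* Work on $\mathcal E_n$, where $H\le Ch$ and $\sum|w_i|\le C$. Write $Q_n=-\Delta_n+q_0^{-1}\varepsilon_n\xi_n$, so that $\Delta_n(0)=0$. Put $e_i=(m(Z_i)-\mu)/h$. By (H2), the $e_i$ are bounded and $e_i=aZ_i/h+O(h)$. For $\mu+ht\in S$,
$$
\Delta_n'(t)=\frac1{q_0}\sum_iw_i\int\kappa(t-u)\,(u-e_i)^{j-1}\,q(\mu+hu,Z_i)\,du.\tag{6.1}
$$
The integral runs over $|u-t|\le1$. For $|t|\ge1$ we have there
$$
(u-e_i)^{j-1}=t^{j-1}\big(1+O(1/|t|)\big),\qquad q(\mu+hu,Z_i)=q(\mu+ht,0)+O(h).
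$$
Since $\sum w_i=1$, there is $t_0\ge1$ such that $\Delta_n'(t)/t^{j-1}\ge1/(2L^2)$ for $|t|\ge t_0$ and large $n$.

By Lemma 4.2, $\varepsilon_n\sup_{|t|\ge t_0}|\xi_n'(t)|/|t|^{j-1}\to0$ in probability. So, with probability tending to one, $Q_n'(t)$ has the sign of $-t$ whenever $|t|\ge t_0$ and $\mu+ht\in S$. Then $|\widehat t|\le t_0$, the point $\widehat\mu$ is interior to $S$, and $Q_n'(\widehat t)=0$.

For bounded $t$, replacing $q$ by $q_0$ and $e_i$ by $aZ_i/h$ changes (6.1) by $O(h)$. The same holds for its derivative, which is obtained by replacing $\kappa$ with $\kappa'$. After these replacements, the binomial theorem turns (6.1) into $\widehat F(t)$. Integration from $0$ gives the case $d=0$ of (4.1).

Under (H6), $k/n=\rho h$ and $k^{-1/2}=o(h)$. Lemma 4.1 then gives $\widehat A_l=A_l(\lambda)+O_P(h)$. No constant above depends on $g$ except through $j$ and $L$. ∎

*Proof of Lemma 4.4.* (a) We have $\nu_d=P(0)$, where $P$ is the projection of $u^d$ on the polynomials of degree at most $p$ in $L^2([0,1],K)$. This settles $d\le p$.

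For $d>p$, the residual $u^d-P(u)$ is orthogonal to those polynomials, so it changes sign at least $p+1$ times in $(0,1)$. It has at most $p+2$ nonzero coefficients. By Descartes' rule of signs, there are exactly $p+2$ and they alternate. The constant term $-P(0)$ therefore has sign $(-1)^{p+1}$.

(b) The kernel $K^*$ is even, so $\nu_d$ and $A_d$ vanish for odd $d$, and $F_\lambda$ is odd. For even $d$ with $2\le d\le p$, $\nu_d=0$.

Let $d>p$ be even. For the distance, symmetry and (a) show that $\nu_d$ has sign $(-1)^p$. For signed $\beta$, the projection of $u^d$ is even. The argument of (a), in the variable $u^2$, then gives the sign $(-1)^{\lfloor p/2\rfloor}$.

If the weights are not splitting, it follows that $\nu_d\ge0$ for all $d\le j-2$. Hence $A_l\ge\kappa_l>0$ for even $l\le j-2$.

Suppose the weights are splitting, and put $\gamma_l=\kappa_l/l!$. For even $l$,
$$
\frac{A_l(\lambda)}{\kappa_l}=1-\sum_{\substack{p<d\le l\\ d\text{ even}}}\frac{|\nu_d|\,\lambda^d}{d!}\,\frac{\gamma_{l-d}}{\gamma_l}.\tag{6.2}
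$$
For $l=j-2$ the sum is not empty. So $A_{j-2}$ decreases strictly in $|\lambda|$ from $\kappa_{j-2}$ to $-\infty$, which defines $\lambda_*$.

We use the following classical fact (see Borell [3]). If $\phi$ is log-concave and integrable on $[0,\infty)$, then $l\mapsto\Gamma(l+1)^{-1}\int_0^\infty u^l\phi(u)\,du$ is log-concave on $[0,\infty)$. Applied to $\kappa$, it shows that $\gamma_{l-d}/\gamma_l$ is nondecreasing over even $l\ge d$.

By (6.2), $A_l/\kappa_l$ is therefore nonincreasing over even $l$. For $\lambda\neq0$ it decreases strictly from $l=j-4$ to $l=j-2$, because the term $d=j-2$ is added. This proves the first two assertions.

If $|\lambda|>\lambda_*$, the sequence $1=A_0,A_2,\dots,A_{j-2}$ ends with a negative term and has exactly one sign change. By Descartes' rule, $F_\lambda$ has exactly one positive root $t_*$, and it is simple. Since $F_\lambda<0$ on $(0,t_*)$ and $F_\lambda>0$ beyond, the even polynomial $D_\lambda$ is minimal exactly at $\pm t_*$.

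(c) Let $\varsigma=(-1)^p\operatorname{sign}\lambda$. For odd $l$, only odd $d$ contribute to $A_l$. By (a), $\varsigma A_l\ge0$ for odd $l$, and $\varsigma A_{j-1}>0$ because $j-1>p$. Hence
$$
F_\lambda(t)+F_\lambda(-t)=-2\sum_{l\text{ odd}}\binom{j-1}{l}A_l\,t^{j-1-l}
$$
has sign $-\varsigma$ for every real $t$. Integrating gives $D_\lambda(\varsigma t)<D_\lambda(-\varsigma t)$ for $t>0$. Finally $F_\lambda(0)\ne0$, so $0$ is not a minimizer. ∎

*Proof of Lemma 4.5.* Differentiation gives $\partial_yG_1=-(y-m(z))^{j-1}q(y,z)$, with $q(y,z)=\eta\,\Theta(y/b,\,m(z)/b)$ and
$$
\Theta(t,e)=\Big(1+e\,\frac{1-\psi(t)}{t-e}\Big)^{j-1}\big(1-e\psi'(t)\big).
$$
The fraction is read as $0$ for $|t|\le1/2$. On $\mathbb R\times[-1/4,1/4]$, $\Theta$ is smooth with bounded derivatives, and $\Theta(t,0)=1$. Thus
$$
|\Theta-1|+|\partial_t\Theta|\le C|e|,\qquad |\partial_e\Theta|\le C.
$$
For both choices of $m$, we have $|m|\le b^2$, $|m'|\le Cb$ and $|m''|\le C$. It follows that $\eta/2\le q\le2\eta$ for small $b$, and that
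$$
|\partial_yq|\le C|m|/b^2\le C,\qquad |\partial_zq|\le C|m'|/b\le C.
$$
So (H2) holds for $L\ge L_0$.

Finally, $G_1=G_0$ when $|y|\ge b$ or $m(z)=0$. Elsewhere $|G_1-G_0|\le Cb^{j-1}b^2$. This gives the integral bound. ∎

## 7. Conclusion and Perspectives

At a flat mode that moves with the index, the usual advantage of local linear weights does not carry over from the regression function to the mode. In the interior, the signed locating function keeps the local linear estimator asymptotically normal, whereas the distance does so only below the threshold $\lambda_*$. At the boundary, degree $j-1$ is necessary and sufficient for the minimax rate.

These results assume independent observations, a known index and deterministic tuning. We have not treated cross-validated bandwidths, nor the limit law when $nh^{2j+2}$ stays bounded.
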